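\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{Indexing the Ridge Regularization Path:\\ Optimal Storage with Almost Instant Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast path solvers for ridge regression return a basis from which the solution is assembled for each regularization parameter. With $d$ features and $p$ bits of accuracy, one such evaluation reads on the order of $dp^2$ bits to produce $dp$ bits. We ask how many bits a path contains, and how many of them one evaluation has to touch. For $d\gg p$, we show that the optimal storage is $(1+o(1))dp^2/(2\rho)$ bits, where $\rho$ is an explicit function of the parameter range. Our main result attains this storage, including the leading constant, and evaluates the path at any parameter in $dp^{1+o(1)}$ bit operations. No piecewise representation with polynomially many pieces can do this: it must read $\Omega(dp^2/\log p)$ bits. The method attaches an index of negligible size to a quantized elliptic cosine series. A second method reads the optimal $(1+o(1))dp$ bits, with storage quasi-polynomial in $p$. The index also reduces the space in the Kedlaya--Umans theorem on polynomial evaluation modulo an integer to $1+o(1)$ times the input size, with query time subpolynomial in the degree.
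\end{abstract}

\section{Introduction}
For a data matrix $A\in\R^{n\times d}$ and labels $b\in\R^n$, the ridge regularization path is the curve
\begin{equation}\label{eq:path}
x(\lambda)=\arg\min_{x\in\R^d}\ \tfrac12\|Ax-b\|^2+\tfrac{\lambda}{2}\|x\|^2=(A^TA+\lambda I)^{-1}A^Tb,
\qquad \lambda\in[\lambda_{\min},\lambda_{\max}].
\end{equation}
Tuning procedures visit this curve many times, and each parameter often depends on the previous answers. It is therefore useful to compute a representation of the whole path once and then query it.

Wang and Pilanci \cite{wp} construct such a representation from the iterative Hessian sketch \cite{ihs}. Their method, IHS-BIN, approximates the path by a piecewise polynomial. An evaluation to accuracy $\epsilon=2^{-p}$ then combines $O(p)$ stored vectors. At fixed accuracy this is $O(d)$ work, which cannot be improved. As a function of the accuracy, however, it reads $p$ times more data than it returns. Shorter pieces reduce this overhead very slowly, at a rapidly growing cost in storage. Is there a real conflict between storing a path compactly and evaluating it quickly?

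We use the following model. Rescale $A$ and $b$ so that the parameter range is $[1,\beta]$, where $\beta=\lambda_{\max}/\lambda_{\min}$, and so that $\|x(1)\|\le1$. Let $\cP_d$ be the set of all such paths, with $n$ arbitrary. A \emph{scheme} encodes each $x\in\cP_d$ as a bit string. Its deterministic decoder knows $d$ and $p$, and has random access to the string and to the binary expansion of $\lambda$. For every $\lambda\in[1,\beta]$ it must return $\hat x$ with $\|\hat x-x(\lambda)\|\le\epsilon$. We measure the worst-case storage, the number of stored bits read, and the time in bit operations, with address arithmetic at unit cost.

Throughout, $\beta>1$ is a fixed rational number and $p$ is a sufficiently large integer. Norms are Euclidean and $\log$ has base two. Constants $C$ and $O(\cdot)$ depend only on $\beta$, so all bounds are uniform in $n$ and $d$. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $\sqrt{1-1/\beta}$ and $1/\sqrt\beta$, and set
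\[
\mu=\pi\mathsf K'/\mathsf K,\qquad \rho=\mu/\ln2 .
\]
We have $\mu\sim\pi^2/\ln(16\beta)$ for large $\beta$, and $\rho\approx1.93$ for $\beta=100$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
Method & bits stored & bits read per parameter\\\hline
Indexed cosine series (Theorem \ref{thm:main}) & $(1+o(1))\,dp^2/(2\rho)$ & $dp^{1+o(1)}$\\\hline
Residue tables (Theorem \ref{thm:read}) & $d\,2^{O(\log^3p)}$ & $(1+o(1))\,dp$\\\hline
SVD & $O(d^2p)$ & $O(d^2p)$\\\hline
IHS-BIN & $O(dp^2)$ & $O(dp^2)$\\\hline
$M$ polynomial pieces & $O(Mdp^2/\log M)$ & $O(dp^2/\log M)$\\\hline
Lower bounds (Theorem \ref{thm:entropy}) & $(1-o(1))\,dp^2/(2\rho)$ & $dp$\\\hline
\end{tabular}
\caption{Costs at accuracy $2^{-p}$. The three classical methods are charged $O(p)$ bits per real number. The storage lower bound assumes $d/p\to\infty$.}
\label{tab:comp}
\end{table}

We show that there is almost no conflict. One scheme has optimal storage up to a factor $1+o(1)$ and optimal time up to a factor $p^{o(1)}$; see Table \ref{tab:comp}. It is necessarily unlike the usual representations: Theorem \ref{thm:pieces} shows that a decoder this fast must read $2^{p^{1-o(1)}}$ different bit sequences as $\lambda$ varies.

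Section \ref{sec:review} reviews earlier methods. Section \ref{sec:cos} gives a simple encoding with optimal storage but slow evaluation, and Section \ref{sec:index} adds the index that makes it fast. The lower bounds are in Section \ref{sec:lower}. Section \ref{sec:ext} treats optimal reading, matrix-valued ridge regression and modular polynomial evaluation.

\section{Review of classical methods}\label{sec:review}

\subsection{Stored bases}
The SVD expresses the path in a basis of up to $d$ vectors, and IHS-BIN uses $O(p)$ vectors on each of a bounded number of intervals. Other randomized solvers reuse one sketch across parameters \cite{mn} or use a block Krylov basis \cite{chlz}. These works reduce the cost of finding the path. An evaluation still combines the stored vectors or runs a solver.

One can trade storage for speed by using $M$ equal subintervals, where $2\beta\le M\le2^p$. The $k$th Taylor term about an endpoint $\lambda_0$ is $(\lambda_0-\lambda)^k(A^TA+\lambda_0I)^{-k}x(\lambda_0)$. Its norm is at most $(\beta/M)^k$, so $O(p/\log M)$ terms suffice.

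\subsection{Entropy of analytic functions}
Bounded analytic functions have metric entropy of order $\log^2(1/\epsilon)$, and sharp constants come from quantizing an expansion adapted to the domain \cite{kt,erokhin}. Section \ref{sec:cos} follows this classical recipe. The conformal map of the doubly slit plane was used for matrix functions by Hale, Higham and Trefethen \cite{hht}. Its modulus $\mu$ also governs Zolotarev numbers \cite{bt}. We show that ridge paths, a much smaller class than all analytic curves, attain the same entropy constant. The classical encodings are decoded by reading the whole expansion.

\subsection{Polynomial evaluation with preprocessing}
Large batches of points known in advance can be evaluated numerically in nearly linear time \cite{moroz,ghhks}. For single queries, the closest result is due to Kedlaya and Umans \cite{ku}. They store a polynomial of degree $J$ over $\Z/Q\Z$ in $J^{1+\eta}\log^{1+o(1)}Q$ bits, for any fixed $\eta>0$, and evaluate it in time $\log^{O(1)}J\cdot\log^{1+o(1)}Q$. We use their inverse Kronecker substitution and repeated Chinese remaindering. Their lookup tables exceed the input size by an unbounded factor, and our main task is to avoid storing them.

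\subsection{Matrix rigidity}
Walsh--Hadamard matrices, and more generally Kronecker products of small matrices, are sums of a sparse and a low-rank matrix \cite{aw,alman,kivva}. Dvir and Liu \cite{dl} proved this for Fourier and circulant matrices. Bhargava, Ghosh, Kumar and Mohapatra \cite{bgkm} combined such results with multivariate evaluation to treat Vandermonde matrices in small characteristic. The connection with data structures is developed in \cite{dgw,nr}.

From \cite{aw,alman,kivva} we take the idea of factoring a Kronecker product and setting aside coordinates of atypical Hamming weight. A sparse plus low-rank decomposition alone does not give a fast query, because the low-rank part may have to be read in full. Lemma \ref{lem:shear} makes that part local as well.

\section{Cosine expansion of the regularization path}\label{sec:cos}
We first consider storage alone. With Jacobi functions of modulus $\sqrt{1-1/\beta}$, put
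\[
\lambda(\theta)=\beta\,\mathrm{dn}^2(\mathsf K\theta/\pi),\qquad s(\phi)=\beta\,\mathrm{cs}^2(\mathsf K\phi/\pi).
\]
The following properties are standard \cite[Ch.~22]{dlmf}. The function $\lambda(\theta)$ is even and elliptic of order two, with periods $2\pi$ and $2\ii\mu$. It maps $[0,\pi]$ bijectively onto $[1,\beta]$, and we write $\theta(\lambda)$ for the inverse. Moreover $\lambda(\phi+\ii\mu)=-s(\phi)$. The function $s$ has a double pole at $0$ and a double zero at $\pi$, and $s'<0$ on $(0,\pi)$.

\begin{lemma}\label{lem:cos}
For $0<\phi<\pi$ and $k\ge1$,
\begin{equation}\label{eq:coef}
\frac1\pi\int_{-\pi}^{\pi}\frac{\cos k\theta}{s(\phi)+\lambda(\theta)}\,d\theta=\frac{2\sin k\phi}{s'(\phi)\sinh k\mu}.
\end{equation}
Every $x\in\cP_d$ has an expansion $x(\lambda(\theta))=\sum_{k\ge0}c_k\cos k\theta$ with $\|c_k\|\le C(k+1)2^{-\rho k}$.
\end{lemma}
\begin{proof}
Let $g(\theta)=1/(s(\phi)+\lambda(\theta))$. In the rectangle $[-\pi,\pi]\times[0,2\mu]$ its poles are $\pm\phi+\ii\mu$, with residues $\mp1/s'(\phi)$. Integrate $g(\theta)e^{\ii k\theta}$ around the rectangle. The vertical sides cancel, and we obtain
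\[
(1-e^{-2k\mu})\int_{-\pi}^\pi g(\theta)e^{\ii k\theta}d\theta=\frac{4\pi e^{-k\mu}\sin k\phi}{s'(\phi)}.
\]
This is \eqref{eq:coef}. The function $(1+s(\phi))\sin\phi/|s'(\phi)|$ is bounded on $(0,\pi)$, and $|\sin k\phi|\le k\sin\phi$. Hence the $k$th cosine coefficient of $(1+s)/(s+\lambda(\theta))$ is $O(ke^{-k\mu})$, uniformly for $s>0$ and, by continuity, for $s=0$. Apply this to each eigenvalue of $A^TA$ in the identity $x(\lambda)=(A^TA+\lambda I)^{-1}(A^TA+I)x(1)$. The identity also gives $\|c_0\|\le1$.
\end{proof}

Each coefficient therefore needs about $\rho$ fewer bits than the previous one. Algorithm \ref{alg:cos} chooses a separate precision for each coordinate, which avoids a loss of $\log d$ bits per entry.

\begin{algorithm}[ht]
\caption{Quantized cosine expansion.}\label{alg:cos}
\KwIn{$x\in\cP_d$, accuracy $\epsilon=2^{-p}$.}
Set $r=\lceil(p+2\log p)/\rho\rceil$, and let $\delta$ be the largest power of two at most $\epsilon/(4r\sqrt d)$\;
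\For{$i=1,\dots,d$}{
For $0\le k<r$, choose integers $z_{k,i}$ with $|\delta z_{k,i}|\le|c_{k,i}|$ and $|\delta z_{k,i}-c_{k,i}|\le2\delta$\;
Let $p_i\ge p$ be the least integer such that $|z_{k,i}|<2^{p_i-\rho k}$ for all $k<r$\;
Write a record with $p_i$, the signs and digits of the $z_{k,i}$, and a directory of their offsets\;}
\KwOut{$r$, $\log\delta$ and the $d$ records.}
\end{algorithm}

The algorithm needs each $c_{k,i}$ only to within $\delta/2$: move the approximation toward zero by $\delta/2$, stopping at zero, and then round toward zero. By Lemma \ref{lem:cos}, the trapezoidal rule with $O(p+\log d)$ nodes is accurate enough. The values at the nodes can come from any ridge solver, including IHS-BIN.

\begin{proposition}\label{prop:file}
Let $T_i(\theta)=\sum_{k<r}z_{k,i}\cos k\theta$ and $e_i=\max\{0,p_i-p-3\log p\}$.
\begin{enumerate}
\item[(a)] If $|\hat T_i-T_i(\theta(\lambda))|\le1$ for all $i$, then $\|\delta\hat T-x(\lambda)\|\le\epsilon$.
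\item[(b)] $\sum_i4^{e_i}=O(d)$. In particular, $\sum_ip_i^j=dp^j(1+O(p^{-1}\log p))$ for each fixed integer $j\ge1$.
\item[(c)] The output has at most $dp^2/(2\rho)+O(dp\log p)$ bits.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Truncation contributes $O(r2^{-\rho r})\le\epsilon/4$. Quantization contributes at most $2r\delta\sqrt d\le\epsilon/2$. The errors in $\hat T$ contribute at most $\delta\sqrt d\le\epsilon/4$.

(b) By minimality, $4^{p_i}\le4^p+4\sum_{k<r}4^{\rho k}z_{k,i}^2$. Summing over $i$ and using Lemma \ref{lem:cos} gives
\[
\sum_i4^{p_i}\le d4^p+O(r^3\delta^{-2})=O(dp^54^p).
\]
Since $4^{e_i}\le1+p^{-6}4^{p_i-p}$, the first claim follows. Thus every fixed moment of the $e_i$ is bounded. The second claim follows from $p\le p_i\le p+3\log p+e_i$.

(c) The digits in record $i$ occupy at most $\sum_k\lceil\max\{0,p_i-\rho k\}\rceil\le p_i^2/(2\rho)+O(p_i)$ bits. The other fields occupy $O(p_i\log p_i)$ bits. Now sum over $i$ and use (b).
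\end{proof}

This storage will turn out to be optimal. Direct summation of the series, however, reads all of it.

\section{Cosine expansion with an index}\label{sec:index}
We leave the records unchanged and regard their individual bits as coefficients of a polynomial. Fix a coordinate $i$ and let $h=\max\{r,p_i\}$. Let $f^\pm_{kj}$ be the $j$th binary digit of $\max\{0,\pm z_{k,i}\}$. Padding with zeros gives two arrays in $\{0,1\}^{h\times h}$, whose entries can be read from the record through its directory. With $\zeta=e^{\ii\theta}$,
\begin{equation}\label{eq:bits}
T_i(\theta)=\mathrm{Re}\sum_{0\le k,j<h}(f^+_{kj}-f^-_{kj})\,\zeta^k2^j .
\end{equation}
Set
\[
\gamma=\lceil\ln\ln h\rceil,\qquad m=2\gamma^4,\qquad D=\lfloor h^{(2-2/\gamma)/m}\rfloor .
\]
For large $h$ we have $\frac12h^{2-2/\gamma}\le D^m\le h^{2-2/\gamma}$. Cover an array $f\in\{0,1\}^{h\times h}$ by square \emph{tiles} of side $D^{m/2}$, again padding with zeros. There are at most $4h^2/D^m=O(h^{2/\gamma})$ tiles. Write the row and column offsets inside a tile in base $D$. This labels its bits by $\alpha\in\{0,\dots,D-1\}^m$ and defines a \emph{tile polynomial} $F(X)=\sum_\alpha f_\alpha X^\alpha$. If $(k_0,j_0)$ denotes the corner of a tile, then
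\begin{equation}\label{eq:tiles}
\sum_{k,j}f_{kj}y^kz^j=\sum_{\text{tiles}}y^{k_0}z^{j_0}\,F\big(y,y^D,\dots,y^{D^{m/2-1}},z,z^D,\dots,z^{D^{m/2-1}}\big).
\end{equation}

\begin{proposition}\label{prop:index}
For large $h$, every $f\in\{0,1\}^{h\times h}$ has an index of at most $h^{2-1/(\ln\ln h)^3}$ bits, computable in time $h^{O(1)}$, with the following property. Given a tile, a modulus $2\le Q\le2^{h^2}$ and a point $u\in(\Z/Q\Z)^m$, the value $F(u)$ can be computed in time $h^{O(1/\gamma)}\log Q$ with random access to $f$ and the index.
\end{proposition}

The encoder appends the indexes of $f^+$ and $f^-$ to each record and prefixes the total length. Algorithm \ref{alg:eval} is the decoder.

\begin{algorithm}[ht]
\caption{Evaluation from the indexed cosine expansion.}\label{alg:eval}
\KwIn{$\lambda\in[1,\beta]$, the records and their indexes.}
\For{$i=1,\dots,d$}{
Round each power of $y=e^{\ii\theta(\lambda)}$ on the right side of \eqref{eq:tiles} to $2^{-2h}\Z[\ii]$\;
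With $z=2$, evaluate each tile polynomial of $f^\pm$ exactly at the rounded point\;
Combine the values by \eqref{eq:tiles} and \eqref{eq:bits}, and round to an integer $\hat T_i$\;}
\KwOut{$\delta\hat T$, given as an integer vector and a common exponent.}
\end{algorithm}

\begin{theorem}\label{thm:main}
The indexed cosine expansion is a scheme for $\cP_d$ with
\[
\text{storage}\ \le\ \frac{dp^2}{2\rho}\Big(1+O\big(p^{-1/(\ln\ln p)^3}\big)\Big),
\qquad
\text{time per parameter}\ \le\ dp^{1+O(1/\ln\ln p)} .
\]
The indexes are computed from the output of Algorithm \ref{alg:cos} in time $dp^{O(1)}$.
\end{theorem}

\begin{remark}
Since $\|x(\lambda)\|\ge\|x(1)\|/\beta$, scaling $b$ so that $\|x(1)\|\in[1/2,1]$ turns the guarantee into a relative error $O(\epsilon)$. For relative error in the norm induced by $A^TA+\lambda I$, which is used in \cite{wp}, add $\lceil\frac12\log\kappa\rceil$ to $p$. Here $\kappa$ is the condition number of $A^TA+I$.
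\end{remark}

\subsection{Arithmetic estimates}
We use four known facts.
\begin{enumerate}
\item[(F1)] The product of the primes up to $y$ is $e^{(1+o(1))y}$, and their number is $(1+o(1))y/\ln y$.
\item[(F2)] The least prime congruent to $1$ modulo $a\ge2$ is at most $a^{O(1)}$ (Linnik; see \cite[Ch.~18]{ik}).
\item[(F3)] On inputs of total length $B$, multiplication, division, reduction modulo a list of primes and Chinese remaindering take time $B\log^{O(1)}B$ \cite{gg}.
\item[(F4)] On bounded arguments, square roots, sines and cosines can be computed to $B$ bits in time $B\log^{O(1)}B$ \cite{brent}. So can a fixed solution of a linear differential equation with coefficients in $\mathbb Q[t]$ and rational initial data, on a compact interval without singular points \cite{cc,vdh}.
\end{enumerate}
A half-angle substitution in the integral that defines $\mathrm{dn}$ gives
\[
\theta(\lambda)=\pi\frac{I(\tau)}{I(1)},\qquad
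\tau=\frac{\sqrt{\beta-\lambda}}{\sqrt{\beta-1}+\sqrt{\lambda-1}},\qquad
I(\tau)=\int_0^\tau\frac{dt}{\sqrt{W(t)}},
\]
where $W(t)=(1+t^2)^2-4(1-1/\beta)t^2$ is positive on $[0,1]$. Since $2WI''+W'I'=0$, fact (F4) computes $\theta(\lambda)$ to $B$ bits in time $B\log^{O(1)}B$. As $\tau$ is H\"older continuous in $\lambda$, this uses $O(B)$ bits of $\lambda$.

We now fix the remaining parameters. Let $L=\lceil D\ln^2h\rceil$. Let $N$ be the product of the first $\ell$ primes, with $\ell$ minimal such that $N\ge2L$, and put $\nu=m\ell$. By (F1), the largest prime factor of $N$ is $O(\ln N)$. Hence $\ln N\sim\ln D\sim\gamma^{-4}\ln h$ and $\ell\sim\ln N/\gamma$. Consequently, for large $h$,
\begin{equation}\label{eq:par}
N=h^{O(1/\gamma^4)},\qquad N/D=O(\ln^3h),\qquad \nu\sim\frac{2\ln h}{\gamma},\qquad 2^\nu D^m\le h^2 .
\end{equation}
The last inequality uses $2\ln2<2$.

Let $P$ be the least prime congruent to $1$ modulo $N^{2m+1}$. By (F2), $P=h^{O(1)}$. The field $\F_P$ contains a primitive $N$th root of unity, and $P>\nu$. This root and all the parameters are stored in a header of $O(\log h)$ bits. We call a computation \emph{fast} if it takes time $h^{O(1/\gamma)}$. This includes any time polynomial in $N$, $2^\nu$ and $\log h$.

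\subsection{Local evaluation of convolutions}
By the Chinese remainder theorem, the group $G=(\Z/N\Z)^m$ is isomorphic to $\prod_{j=1}^\nu\Z/n_j\Z$, with primes $n_j=O(\log h)$. Let
\[
V=\bigotimes_{j=1}^\nu\big(\F_P^{\,n_j}\oplus\F_P^{\,n_j}\big).
\]
Its coordinates are the pairs $(\sigma,a)\in\{0,1\}^\nu\times G$. Thus a vector in $V$ is a batch of $2^\nu$ functions on $G$. A \emph{shear} is an operator on $V$ of one of the forms
\[
\bigotimes_{j=1}^\nu\mat{I&B_j\\0&I},\qquad\bigotimes_{j=1}^\nu\mat{I&0\\B_j&I}.
\]

\begin{lemma}\label{lem:shear}
Let $\Gamma$ be a shear with known blocks $B_j$. For each $v\in V$ one can compute, in time $h^{O(1)}$, an advice list of at most
\[
2(\nu+2)e^{-2\nu/\gamma^2}\dim V
\]
field elements, such that any entry of $\Gamma v$ can be computed fast with random access to $v$ and the advice.
\end{lemma}
\begin{proof}
Exchanging $0$ and $1$ in $\sigma$ if necessary, assume that $\Gamma$ has the first form. Let $E_j$ act as $\left(\begin{smallmatrix}0&B_j\\0&0\end{smallmatrix}\right)$ on the $j$th factor and as the identity on the others, and put $E=\sum_jE_j$. The $E_j$ commute and square to zero. Since $P>\nu$,
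\[
\Gamma=\prod_j(I+E_j)=\sum_{t=0}^\nu\frac{E^t}{t!}.
\]
Call $\sum_j\sigma_j$ the level of a coordinate, and write $v_l$ for the part of $v$ on level $l$. The operator $E$ lowers the level by one and has $O(\log^2h)$ nonzero entries per row.

Put $\Delta=\nu/\gamma$, and call $l$ central if $|l-\nu/2|\le\Delta$. By Hoeffding's inequality, the other levels together have dimension at most $2e^{-2\nu/\gamma^2}\dim V$. Let $l_+$ be the least integer above $\nu/2+\Delta$. For central $l$,
\begin{equation}\label{eq:local}
(\Gamma v)_l=\sum_{t=0}^{l_+-l-1}\frac{E^t}{t!}v_{l+t}+E^{l_+-l}w^{(l)},
\qquad
w^{(l)}=\sum_{t=l_+-l}^{\nu-l}\frac{E^{t-(l_+-l)}}{t!}v_{l+t}.
\end{equation}
Every $w^{(l)}$ lies on the noncentral level $l_+$. The advice consists of these at most $\nu+1$ vectors and all noncentral entries of $\Gamma v$. It has the stated size, and it is computable in polynomial time because $\dim V=h^{O(1)}$. An entry in it can be located fast by enumerating the strings $\sigma$.

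A noncentral entry of $\Gamma v$ is read directly. For a central entry, expand the powers of $E$ in the first formula of \eqref{eq:local} row by row. The exponents are at most $2\Delta+1$, so the number of terms is
\[
(\log h)^{O(\Delta)}=e^{O(\gamma\Delta)}=e^{O(\nu)}=h^{O(1/\gamma)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\psi(a)=\prod_{j=1}^m\psi_0(a_j)$ on $G$, where $\psi_0:\Z/N\Z\to\F_P$ is known. Every batch $v=(v_\sigma)\in V$ has an advice list of at most $12(\nu+2)e^{-2\nu/\gamma^2}\dim V$ field elements, computable in time $h^{O(1)}$, such that any value $(v_\sigma*\psi)(a)$ can be computed fast with random access to $v$ and the advice.
\end{lemma}
\begin{proof}
Let $\Phi_j$ be the Fourier matrix of $\Z/n_j\Z$ over $\F_P$. Its square is $n_j$ times a permutation matrix. Direct multiplication verifies the Whitehead-type identity
\[
\mat{\Phi_j&0\\0&\Phi_j}=\mat{0&-\Phi_j^2\\I&0}\mat{I&\Phi_j\\0&I}\mat{I&0\\-\Phi_j^{-1}&I}\mat{I&\Phi_j\\0&I}.
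\]
Take the tensor product over $j$. The left side applies the Fourier transform $\Phi=\bigotimes_j\Phi_j$ of $G$ to every member of the batch. The right side is a scaled permutation times three shears.

Convolution with $\psi$ equals $\Phi^{-2}\,\Phi\,\mathrm{diag}(\Phi\psi)\,\Phi$. On a batch it is therefore a product of six shears and four matrices with at most one nonzero entry per row. The position and value of each such entry can be found fast. In particular, an entry of $\Phi\psi$ is a product of $m$ sums of length $N$.

For each shear, store the advice of Lemma \ref{lem:shear} for the vector on which it acts in this product. Compute the requested entry recursively. The recursion has bounded depth and branching $h^{O(1/\gamma)}$, so it is fast.
\end{proof}

\subsection{Proof of Proposition \ref{prop:index}}
\paragraph{Construction.}
For each prime $q\le L$, let $g$ be the least primitive root modulo $q$. Write $[\,\cdot\,]$ for the least nonnegative residue modulo $q$. Define
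\[
\psi_0(j)=\big[g^{-j(j-1)/2}\big]\quad\text{for }|j|<L,
\]
and let $\psi_0$ vanish on the remaining classes modulo $N$. This is consistent because $N\ge2L$. For a tile polynomial $F$, define a function on $G$ by
\[
v(\alpha)=f_\alpha\big[g^{\sum_j\alpha_j(\alpha_j+1)/2}\big]\quad\text{for }\alpha\in\{0,\dots,D-1\}^m,
\]
and by zero elsewhere. Each value of $v$ is computed fast from at most one bit of $f$.

Following Bluestein \cite{blue}, apply the identity $2ak=a(a-1)+k(k+1)-(a-k)(a-k-1)$ in each variable. For $a\in\{0,\dots,q-2\}^m$ it gives
\begin{equation}\label{eq:chirp}
F(g^{a_1},\dots,g^{a_m})\equiv g^{\sum_ja_j(a_j-1)/2}\,(v*\psi)(a)\pmod q .
\end{equation}
As an integer, $(v*\psi)(a)$ lies between $0$ and $D^mq^{m+1}<P$. It is therefore determined by its value in $\F_P$.

Group the tiles into batches of $2^\nu$, completing the last batch with zero tiles. The index consists of the header and the advice of Lemma \ref{lem:conv} for every batch and every prime $q\le L$. It is computable in time $h^{O(1)}$.

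\paragraph{Size.}
By \eqref{eq:par}, there are at most $5h^2/D^m$ tiles after padding. The advice thus occupies
\[
O\Big(h^2\cdot L\,(N/D)^m\,\nu\log P\cdot e^{-2\nu/\gamma^2}\Big)
\]
bits. The natural logarithm of the middle factor is $O(\gamma^{-4}\ln h+\gamma^5)$, whereas $2\nu/\gamma^2\sim4\gamma^{-3}\ln h$. The index therefore has at most $h^{2-(4-o(1))/\gamma^3}$ bits, which is within the claimed bound.

\paragraph{Evaluation.}
Put $F^+(u)=u_1\cdots u_mF(u)$. We proceed in three steps.

First, $F^+(u)\bmod q$ can be computed fast from $u\bmod q$ for every prime $q\le L$. If some $u_j$ is divisible by $q$, the answer is zero. Otherwise find the discrete logarithms of the $u_j$ by exhaustive search, and apply \eqref{eq:chirp} and Lemma \ref{lem:conv}.

Second, the integer $F(u)$ can be computed fast for $u\in\{1,\dots,h^3\}^m$. Indeed, $0\le F^+(u)\le D^mh^{3mD}\le e^{L/2}$, because $m=o(\ln h)$. By (F1), the residues modulo the primes $q\le L$ determine $F^+(u)$. Divide by $u_1\cdots u_m$.

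Third, represent the given point by $u\in\{1,\dots,Q\}^m$. Then $0\le F(u)\le Q^{2mD}$. Let $y=\lceil4mD\ln Q\rceil\le h^3$. By (F1), the product of the primes $q\le y$ exceeds $e^{y/2}\ge Q^{2mD}$. For each such $q$, reduce $u$ to $\{1,\dots,q\}^m$ and use the second step to obtain $F(u)\bmod q$. Reconstruct $F(u)$ and reduce it modulo $Q$. By (F3), the total time is $yh^{O(1/\gamma)}=h^{O(1/\gamma)}\log Q$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Fix a coordinate and put $B=2h$. Each rounded power of $\zeta$ can be computed with error at most $2^{1-B}$ in time $h\log^{O(1)}h$. A monomial on the right side of \eqref{eq:tiles} has at most $mD$ rounded factors, so their product has error at most $(1+2^{1-B})^{mD}-1\le4mD2^{-B}$. There are at most $h^2$ nonzero terms, each multiplied by a power of two below $2^h$. The error for each array is thus at most $4mDh^22^{-h}<1/4$. Hence $|\hat T_i-T_i(\theta)|\le1$, and Proposition \ref{prop:file}(a) proves correctness.

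We next explain the exact evaluation of a tile polynomial at the rounded point $w$. Let $B'=2BmD$. The number $Z=2^{BmD}F(w)$ is a Gaussian integer with
\[
|Z|\le2^{BmD}\cdot2h^22^h<2^{B'-2}.
\]
Put $Q=2^{2B'}+1$. Sending $\ii$ to $2^{B'}$ defines a ring homomorphism $\Z[\ii,\frac12]\to\Z/Q\Z$. Since $\log Q=O(hmD)\le h^2$, Proposition \ref{prop:index} computes the image of $Z$ in time $h^{1+O(1/\gamma)}$. Its representative of least absolute value is $\mathrm{Re}\,Z+2^{B'}\mathrm{Im}\,Z$, from which both parts are read off. There are $O(h^{2/\gamma})$ tiles, so the whole coordinate takes time $h^{1+O(1/\gamma)}$.

Finally, write $h_i=\max\{r,p_i\}\ge p$. Proposition \ref{prop:file}(b) gives $\sum_ih_i^2=O(dp^2)$. By the power mean inequality, the total time is at most
\[
\sum_ih_i^{1+C/\ln\ln p}\le dp^{1+O(1/\ln\ln p)} .
\]
The function $h^{-1/(\ln\ln h)^3}$ is eventually decreasing, so the indexes occupy $O(dp^{2-1/(\ln\ln p)^3})$ bits. Adding Proposition \ref{prop:file}(c) gives the storage bound. The encoding time is $\sum_ih_i^{O(1)}=dp^{O(1)}$. \qed

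\section{Lower bounds}\label{sec:lower}
The first bound applies to every scheme, regardless of its running time.

\begin{theorem}\label{thm:entropy}
Every scheme reads at least $dp$ bits on some query. If $d>p/\rho$, its storage is at least
\[
\Big(d-\frac p\rho\Big)\Big(\frac{p^2}{2\rho}-O(p\log p)\Big).
\]
\end{theorem}

Call the sequence of stored bits read during a query its \emph{transcript}. A scheme \emph{has $M$ pieces} if, for each path, at most $M$ transcripts occur as $\lambda$ varies. This covers splines, piecewise rational approximations and local bases such as those of IHS-BIN. The breakpoints may depend on the data, and decoding may be nonlinear.

\begin{theorem}\label{thm:pieces}
There is a constant $C\ge3$ such that every scheme with $M$ pieces reads at least
\[
\frac{(d-p-4)\,p}{2}\left\lfloor\frac{p}{\log(CM)}\right\rfloor
\]
bits on some query.
\end{theorem}

\begin{remark}
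Let $d\ge2p$. The Taylor expansions of Section \ref{sec:review} then read an optimal number of bits, up to a constant factor, among schemes with $M$ pieces. Overcomplete bases cannot match Theorem \ref{thm:main} either. A decoder that reads $t$ vectors from a dictionary of $J\ge2$ vectors, each of $O(dp)$ bits, has at most $J^t$ pieces. Theorem \ref{thm:pieces} then forces $t=\Omega(\sqrt{p/\log J})$.
\end{remark}

\subsection{Randomly rotated paths}
Let $t<d$, and let $U\in\R^{d\times t}$ be uniformly distributed among matrices with orthonormal columns. For $s_j>0$ and real $\xi_j$, the data $A=\mathrm{diag}(\sqrt{s_j})U^T$ and $b_j=\xi_j/\sqrt{s_j}$ have the path
\begin{equation}\label{eq:hard}
x(\lambda)=Uy(\lambda),\qquad y(\lambda)=\Big(\frac{\xi_j}{s_j+\lambda}\Big)_{j=1}^t .
\end{equation}
Appending zero rows gives the same path with $n>d$.

\begin{lemma}\label{lem:ball}
Let $Y\in\R^{t\times t}$ be invertible with columns $y_k$. For any $z_1,\dots,z_t\in\R^d$ and $\eta>0$,
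\[
\Pr\big(\|Uy_k-z_k\|\le\eta\text{ for all }k\big)\le\big(\eta^t/|\det Y|\big)^{d-t}.
\]
\end{lemma}
\begin{proof}
A ball of radius $a<1$ meets a unit sphere $S^j$, $j\ge1$, inside a cap of angular radius $\arcsin a$. The normalized measure of this cap is
\[
\frac{\int_0^a\tau^{j-1}(1-\tau^2)^{-1/2}d\tau}{2\int_0^1\tau^{j-1}(1-\tau^2)^{-1/2}d\tau}\le a^j,
\]
as the substitution $\tau\mapsto a\tau$ shows.

By QR factorization and rotation invariance, assume that $Y$ is upper triangular. Given the first $k-1$ columns of $U$, its $k$th column is uniform on a sphere $S^{d-k}$. The $k$th condition confines it to a ball of radius $a_k=\eta/|Y_{kk}|$. The conditional probability is at most $\min\{1,a_k\}^{d-k}\le a_k^{d-t}$. Multiply these bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}
The value $x(1)$ can be any point of the unit ball. A decoder that reads at most $R$ bits has at most $2^R$ possible outputs at $\lambda=1$. Comparing volumes gives $2^R\ge\epsilon^{-d}$.

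For the storage bound, take $t=\lfloor p/\rho\rfloor$ and $\phi_j=j\pi/(t+1)$. In \eqref{eq:hard}, put $s_j=s(\phi_j)$ and $\xi_j=\omega s'(\phi_j)$ with $\omega>0$. Since $|s'(\phi)|/(1+s(\phi))\le C/\phi$, we have $\|y(1)\|=O(\omega t)$. We can therefore choose $\omega=\Omega(1/t)$ with $x\in\cP_d$. By \eqref{eq:coef}, the cosine coefficients of $x$ are
\[
c_k=Uy_k,\qquad y_k=\frac{2\omega}{\sinh k\mu}(\sin k\phi_j)_{j=1}^t,\qquad 1\le k\le t.
\]
The discrete sine vectors are orthogonal, with squared norm $(t+1)/2$. Thus $Y=(y_1,\dots,y_t)$ satisfies $|\det Y|\ge\prod_{k=1}^t\omega2^{-\rho k}$.

A scheme with storage $S$ uses fewer than $2^{S+1}$ strings. Fix one representative path for each. Two paths with the same string differ by at most $2\epsilon$ everywhere, so their cosine coefficients differ by at most $4\epsilon$. Lemma \ref{lem:ball} and a union bound give $1\le2^{S+1}((4\epsilon)^t/|\det Y|)^{d-t}$. Hence
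\[
S+1\ge(d-t)\sum_{k=1}^t\big(p-\rho k-O(\log p)\big)=(d-t)\Big(\frac{p^2}{2\rho}-O(p\log p)\Big),
\]
which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:pieces}}
In \eqref{eq:hard}, take $s_j=j/t$ and $\xi_j=t^{-1/2}$, so that $\|y(1)\|\le1$. Consider the grid of $Mt$ points $1+(\beta-1)k/(Mt)$, $1\le k\le Mt$. For any grid points $\lambda_1<\dots<\lambda_t$, Cauchy's determinant formula gives
\begin{equation}\label{eq:cauchy}
|\det(y(\lambda_1),\dots,y(\lambda_t))|=t^{-t/2}\,\frac{\prod_{j<k}(s_k-s_j)(\lambda_k-\lambda_j)}{\prod_{j,k}(s_j+\lambda_k)}\ge(CM)^{-t^2/2},
\end{equation}
with a constant $C\ge3$ independent of $t$ and $M$. Here we used $s_j+\lambda_k\le1+\beta$, $\lambda_k-\lambda_j\ge(\beta-1)(k-j)/(Mt)$, and
\[
\prod_{j<k}\frac{k-j}{t}=\prod_{k=0}^{t-1}\frac{k!}{t^k}\ge e^{-t^2}.
\]

Now set $t=\lfloor p/\log(CM)\rfloor\le p$. We may assume that $t\ge1$ and $d>p+4$. Suppose that the scheme reads at most $R$ bits. For every $U$, some $t$ grid points share a transcript. There are at most $\binom{Mt}{t}\le(eM)^t\le2^p$ choices of these points, and fewer than $2^{R+1}$ transcripts. Each choice of points and transcript determines the $t$ outputs. By Lemma \ref{lem:ball} and \eqref{eq:cauchy}, they are all accurate with probability at most $2^{-(d-t)tp/2}$. A union bound gives
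\[
R\ge(d-t)tp/2-p-1\ge(d-p-4)tp/2,
\]
as required. \qed

\section{Optimal reading and extensions}\label{sec:ext}

\subsection{Reading the optimal number of bits}
With more storage, the bound $dp$ of Theorem \ref{thm:entropy} is also attained to first order. We split the argument into blocks of digits, as in the bit-burst method \cite{cc}, and tabulate residues as in \cite{ku}. Letting the blocks grow slowly keeps the reconstructed integer almost as short as the answer.

\begin{theorem}\label{thm:read}
There is a scheme with storage $d\,2^{O(\log^3p)}$ that reads $dp(1+O(1/\log p))$ bits and takes time $dp\log^{O(1)}p$ per parameter.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:cos} and fix a coordinate $i$. In this proof let $h=p_i$, $\eta=1/\log h$ and $\varphi(t)=T_i(\pi t)$. The bound $|z_{k,i}|<2^he^{-k\mu}$ gives $|\varphi(t)|\le C2^h$ for $|\mathrm{Im}\,t|\le\mu/(2\pi)$, and $|\varphi'(t)|\le C2^h$ for real $t$.

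Let $w_0=\lceil\log^2h\rceil$ and $w_j=w_{j-1}+\lfloor\eta w_{j-1}\rfloor$. Let $J=O(\log^2h)$ be the first index with $w_J\ge2h$. Approximate $\theta(\lambda)/\pi$ to within $2^{1-2h}$ by
\[
t_0+t_1+\dots+t_J,\qquad t_j=a_j2^{-w_j},
\]
with integers $0\le a_0\le2^{w_0}$ and $0\le a_j<2^{w_j-w_{j-1}}$ for $j\ge1$. This changes $\varphi$ by $o(1)$.

For fixed $a_0$, expand $\varphi(t_0+\dots+t_J)=\sum_\alpha\varphi_\alpha t^\alpha$ in the variables $t_1,\dots,t_J$. Cauchy's estimate gives $|\varphi_\alpha|\le C2^h(2\pi J/\mu)^{|\alpha|}$. Put $w(\alpha)=\sum_j\alpha_jw_{j-1}\ge w_0|\alpha|$. We have $t_j<2^{-w_{j-1}}$, and $\log(4\pi J/\mu)\le\eta w_0/2$ for large $h$. Hence
\[
|\varphi_\alpha t^\alpha|\le C\,2^{h-(1-\eta/2)w(\alpha)}\,2^{-|\alpha|}.
\]
The terms with $w(\alpha)>(1+\eta)h$ therefore sum to at most $C2^{J-\eta(1-\eta)h/2}=o(1)$ in absolute value. Discard them.

At most $(2h+1)^J$ terms remain. Regard them as monomials in $a=(a_1,\dots,a_J)$. Each satisfies $a^\alpha\le2^{\eta w(\alpha)}\le2^{2\eta h}$. Round their coefficients to multiples of $2^{-H}$, where $H=\lceil3\eta h\rceil$. The resulting error is at most $(2h+1)^J2^{-\eta h}=o(1)$. We obtain an integer polynomial $F_{a_0}$ such that, at every query,
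\[
|2^{-H}F_{a_0}(a)-T_i(\theta(\lambda))|\le\tfrac12,\qquad|F_{a_0}(a)|\le C2^{h+H}.
\]

Take consecutive primes $q\ge h$ until their product exceeds twice the last bound. By (F1) they are at most $3h$, and there are $O(h/\log h)$ of them. For every $a_0$ and $q$, tabulate $F_{a_0}\bmod q$ on $(\Z/q\Z)^J$, with $\lceil\log q\rceil$ bits per entry. The record consists of $h$ and these tables, and has $2^{O(\log^3h)}$ bits. A query reads $h$ and one entry per prime, which is $h+O(h/\log h)$ bits. It reconstructs $F_{a_0}(a)$ and rounds $2^{-H}F_{a_0}(a)$ to an integer $\hat T_i$. By (F3) and (F4), this takes time $h\log^{O(1)}h$.

Proposition \ref{prop:file}(a) gives correctness, and part (b) gives the total time and number of bits read. For the total storage, use $p_i\le2p(1+e_i)$ and $2^{O(\log^3(1+e_i))}=O(4^{e_i})$ together with part (b).
\end{proof}

\subsection{Extension to matrix-valued ridge regression}
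Suppose that $K$ label vectors share the matrix $A$, that each of their paths lies in $\cP_d$, and that each is required to accuracy $\epsilon$. Applying Theorem \ref{thm:main} to every path gives storage $(1+o(1))Kdp^2/(2\rho)$ and time $Kdp^{1+o(1)}$.

If $Kp=o(d)$, sharing $A$ does not lower the leading term. To see this, take $K$ orthogonal copies of the instance in the proof of Theorem \ref{thm:entropy}, with $U\in\R^{d\times Kt}$ and one label vector for each copy. Lemma \ref{lem:ball}, applied to $I_K\otimes Y$, gives
\[
S+1\ge K(d-Kt)\Big(\frac{p^2}{2\rho}-O(p\log p)\Big).
\]

\subsection{Extension to modular polynomial evaluation}
The index does not use the origin of the bit array. It therefore improves the space bound of \cite{ku}, at the price of a larger query time.

\begin{corollary}
Let a polynomial of degree less than $J$ over $\Z/Q\Z$ be stored as its list of coefficients, where $2\le Q\le2^J$. As $J\to\infty$, an index of $o(J\log Q)$ bits allows evaluation at any point in time $J^{O(1/\ln\ln J)}\log^2Q$.
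\end{corollary}
\begin{proof}
Let $h=\lceil\sqrt J\rceil$. For each of the $\lceil\log Q\rceil$ digit positions, let $f_{kj}$ be that digit of the coefficient of $X^{k+hj}$, and index this array by Proposition \ref{prop:index}. To evaluate at $u$, use \eqref{eq:tiles} modulo $Q$ with $y=u$ and $z=u^h$. Then add the results with the corresponding powers of two.
\end{proof}

\section{Conclusion}
In high dimension, a ridge path contains $(1+o(1))dp^2/(2\rho)$ bits in the worst case. It can be stored in that space and still be evaluated in almost the time needed to write down the solution. Piecewise representations with polynomially many pieces must read more by a factor $p^{1-o(1)}$.

These results are asymptotic. The quantized cosine expansion is simple to implement, but the index pays off only at very high precision, and we claim no speedup in double precision. We do not know whether one scheme can have both storage $O(dp^2)$ and reading cost $O(dp)$. The sharp storage constant when $d$ is comparable to $p$ is also left open.

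\begin{thebibliography}{99}\small
\bibitem{wp} Y. Wang and M. Pilanci. Sketching the Krylov subspace: faster computation of the entire ridge regularization path. arXiv:2210.12212, 2022.
\bibitem{ihs} M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{mn} M. Meier and Y. Nakatsukasa. Randomized algorithms for Tikhonov regularization in linear least squares. arXiv:2203.07329, 2022.
\bibitem{chlz} T. Chen, C. Huber, E. Lin and H. Zaid. Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717, 2025.
\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 1959.
\bibitem{erokhin} V. D. Erokhin. Best linear approximations of functions analytically continuable from a given continuum into a given region. \emph{Russian Math. Surveys} 23(1), 1968.
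\bibitem{hht} N. Hale, N. J. Higham and L. N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. \emph{SIAM J. Numer. Anal.} 46, 2008.
\bibitem{bt} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{moroz} G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. \emph{FOCS}, 2021.
\bibitem{ghhks} S. Ghosh, P. Harsha, S. Herdade, M. Kumar and R. Saptharishi. Fast numerical multivariate multipoint evaluation. \emph{FOCS}, 2023.
\bibitem{ku} K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{aw} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{alman} J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. \emph{STOC}, 2021.
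\bibitem{kivva} B. Kivva. Improved upper bounds for the rigidity of Kronecker products. \emph{MFCS}, 2021.
\bibitem{dl} Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. \emph{Theory Comput.} 16, 2020.
\bibitem{bgkm} V. Bhargava, S. Ghosh, M. Kumar and C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. \emph{STOC}, 2022.
\bibitem{dgw} Z. Dvir, A. Golovnev and O. Weinstein. Static data structure lower bounds imply rigidity. \emph{STOC}, 2019.
\bibitem{nr} S. Natarajan Ramamoorthy and C. Rashtchian. Equivalence of systematic linear data structures and matrix rigidity. \emph{ITCS}, 2020.
\bibitem{dlmf} F. W. J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{ik} H. Iwaniec and E. Kowalski. \emph{Analytic Number Theory}. American Mathematical Society, 2004.
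\bibitem{gg} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}, third edition. Cambridge University Press, 2013.
\bibitem{brent} R. P. Brent. Fast multiple-precision evaluation of elementary functions. \emph{J. ACM} 23, 1976.
\bibitem{cc} D. V. Chudnovsky and G. V. Chudnovsky. Computer algebra in the service of mathematical physics and number theory. In \emph{Computers in Mathematics}, Dekker, 1990.
\bibitem{vdh} J. van der Hoeven. Fast evaluation of holonomic functions. \emph{Theoret. Comput. Sci.} 210, 1999.
\bibitem{blue} L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. \emph{IEEE Trans. Audio Electroacoust.} 18, 1970.
\end{thebibliography}

\end{document}
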